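# Approximation Schemes for Hub Cover and Hub Center Problems in Minor-Closed Classes of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, for every fixed discount factor $\alpha$, the minor-closed classes of undirected networks in which the single allocation $p$-hub center problem has a polynomial-time approximation scheme. Every node is a demand point and a possible hub, and $p$ is part of the input. Unless P = NP, a scheme exists for $0<\alpha<1$ exactly if the class excludes an apex graph, and for $\alpha=1$ exactly if it excludes a 2-apex graph. Planar networks thus admit a scheme for every $\alpha>0$, although they are known to admit none for $\alpha=0$. The schemes solve hub covering problems with no additional hubs and a cover radius enlarged by a factor $1+\varepsilon$. For $\alpha>0$ we also show that excluding any graph suffices if the hubs are prescribed, or if their number may grow by a factor $1+\varepsilon$.

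*Key words:* hub location, hub covering, approximation scheme, graph minors, treewidth

## 1 Introduction

In a hub-and-spoke system, a shipment travels from its origin to a hub, from there to a second hub, and finally to its destination. The cost of the middle leg is multiplied by a discount factor $\alpha\in[0,1]$. Under single allocation, each node uses one hub for all of its traffic. The *Uncapacitated Single Allocation $p$-Hub Center Problem* (USApHCP) asks for $p$ hubs and an allocation that make the longest trip as short as possible. The *hub covering problem* (HCoP) prescribes a bound $\beta$ on the trips and asks for the fewest hubs. Costs are often distances in a road or rail network, which is close to planar. We ask which network structures allow these problems to be solved to any desired accuracy in polynomial time.

Both problems go back to Campbell [7]. In 2000, Kara and Tansel [22] proved that USApHCP is NP-hard. Ernst et al. [14] introduced a formulation by hub radii and showed that even the *allocation problem*, in which the hubs are given, is NP-hard. Polynomial cases of the latter were found by Campbell, Lowe and Zhang [6]. Hamacher and Meyer [19] solved USApHCP by a binary search over hub covering problems, each treated as an integer program. Their method did well on benchmark data, but has no polynomial time bound.

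For general metrics and $\alpha=1$, Chen et al. [9] gave a $5/3$-approximation and showed that ratios below $4/3$ are NP-hard to achieve. Jaehn and Jost [21] studied the approximability of hub covering with prescribed demands and candidate hubs. Benedito, Melo and Pedrosa [3] showed that a multiple allocation version with prescribed demands is hard to approximate within $3-\varepsilon$ in planar networks. For $\alpha=0$, USApHCP is the ordinary $p$-center problem. It has an approximation scheme for bounded treewidth [23], while a ratio below 2 is NP-hard to achieve in planar networks [25]. We know of no earlier approximation scheme for USApHCP in planar networks with $p$ as part of the input.

In this paper we settle the question for all minor-closed classes and all fixed discount factors. A graph is *$\kappa$-apex* if it becomes planar after deleting at most $\kappa$ vertices, and *apex* means 1-apex. Table 1 shows the answer. Its first row follows from [23, 25], and the other rows are proved here. In particular, unless P = NP, USApHCP in $K_h$-minor-free networks has a scheme exactly for $h\le4$ if $\alpha=0$, for $h\le5$ if $0<\alpha<1$, and for $h\le6$ if $\alpha=1$.

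| Problem | Discount | A scheme exists iff the class excludes |
|---|---|---|
| USApHCP | $\alpha=0$ | a planar graph |
| USApHCP | $0<\alpha<1$ | an apex graph |
| USApHCP | $\alpha=1$ | a 2-apex graph |
| Allocation problem | $0<\alpha\le1$ | some graph |
| HCoP, with factor $1+\varepsilon$ on both $\beta$ and the number of hubs | $0<\alpha\le1$ | some graph |

Table 1: Polynomial-time approximation schemes in minor-closed classes, assuming P ≠ NP

Our starting point is the observation in [19] that HCoP is feasible exactly if $\beta\ge\alpha D$, where $D$ is the diameter. For $\alpha>0$ we can therefore afford additive errors that are small compared with $D$. Embeddings into bounded treewidth with such errors were found by Fox-Epstein, Klein and Schild [16] for planar networks and by Chang et al. [8] for networks excluding an apex graph. Our algorithm for $0<\alpha<1$ follows their approach. It cannot give the third row, because apex graphs have no such deterministic embeddings [10]. For $\alpha=1$ we show instead that, after guessing one node, all hubs can be moved into a part of the network which has bounded treewidth at the relevant scale.

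Section 2 fixes the models and extends the hub radii to all nodes. Section 3 contains the structural results. The algorithms and the matching hardness results follow in Section 4, with Theorem 14 as the main result. Section 5 lists open questions.

## 2 Model formulations

A *network* is a connected undirected graph $G=(V,E)$ with $n\ge2$ nodes and positive rational edge lengths. We write $c_{ij}$ for the shortest path distance and $D=\max_{i,j}c_{ij}$. The discount factor $\alpha\in[0,1]$ is a fixed rational number.

A *polynomial-time approximation scheme* (PTAS) achieves ratio $1+\varepsilon$ in polynomial time for every fixed $\varepsilon>0$. It is *efficient* (an EPTAS) if its running time is $f(\varepsilon)$ times a polynomial that does not depend on $\varepsilon$.

### 2.1 Hub networks and covers

A *hub network* consists of a hub set $\mathcal H\subseteq V$ and an allocation of each node to one hub, where hubs are allocated to themselves. The *radius* $r_k$ of hub $k$ is the largest distance from $k$ to a node allocated to it. As in [14, 19], the *value* of the hub network is

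$$\max_{k,m\in\mathcal H}\ (r_k+r_m+\alpha c_{km}),$$

where $k=m$ is allowed. Let $z^*(p)$ be the least value attainable with $p$ hubs, and let $c^*(\beta)$ be the least number of hubs attaining value at most $\beta$. These are the optima of USApHCP and HCoP. The allocation problem minimizes the value for given $\mathcal H$.

By the triangle inequality, turning a spoke into a hub that serves only itself does not increase the value. Hence we may read "$p$ hubs" as "at most $p$ hubs". For the same reason every hub network has value at least $\alpha D$. A single hub gives value at most $2D$.

A *$\beta$-cover* is a set $\mathcal H\subseteq V$ with numbers $\rho_k\ge0$, $k\in\mathcal H$, such that

$$\rho_k+\rho_m+\alpha c_{km}\le\beta\qquad\forall\,k,m\in\mathcal H, \tag{1}$$

$$\forall\,i\in V\ \ \exists\,k\in\mathcal H:\quad c_{ik}\le\rho_k. \tag{2}$$

The radii of a hub network of value at most $\beta$ form a $\beta$-cover. Conversely, allocating the spokes according to (2) turns a $\beta$-cover into a hub network of value at most $\beta$ with the same hubs.

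### 2.2 Radius profiles

A *$\beta$-profile* is a vector $R\in\mathbb R_{\ge0}^V$ with

$$R_u=\beta-\max_{v\in V}\,(R_v+\alpha c_{uv})\qquad\forall\,u\in V. \tag{3}$$

A node $v$ attaining the maximum is an *antipode* of $u$. A profile satisfies (1) for all pairs of nodes. In metric terms, $\beta/2-R$ is a point of the tight span of $\alpha c$, and the next proposition is the usual extension argument for such points [12].

**Proposition 1** *For every $\beta$-cover $(\mathcal H,\rho)$ there is a $\beta$-profile $R$ with $R_k\ge\rho_k$ for all $k\in\mathcal H$.*

**PROOF.** Put $\rho_i=0$ for $i\notin\mathcal H$. By (2), every node $i$ has a hub $k$ with $\rho_i+\alpha c_{ik}\le\rho_k$. The triangle inequality therefore extends (1) to all pairs of nodes. The vectors $R\ge\rho$ satisfying (1) for all pairs form a nonempty compact set. In a vector of maximum coordinate sum, every coordinate occurs in a tight inequality. This is (3). $\square$

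**Proposition 2** *Let $R$ be a $\beta$-profile, let $u,v\in V$, and let $w$ be an antipode of $v$.*

*(a) $R_u\le R_v+\alpha c_{uv}$.*

*(b) If $\alpha=1$ and $c_{uv}+c_{vw}\le c_{uw}+\eta$, then $R_u+c_{uv}\le R_v+\eta$.*

**PROOF.** We have $R_u\le\beta-R_w-\alpha c_{uw}=R_v+\alpha(c_{vw}-c_{uw})$. Both claims follow. $\square$

Part (b) says that, up to $\eta$, the ball of radius $R_v$ around $v$ contains the ball of radius $R_u$ around $u$. This is what distinguishes $\alpha=1$ from smaller discount factors.

## 3 Structural properties of the HCoP in minor-free networks

Throughout this section, $G$ excludes a fixed graph $J$ as a minor. It is then $K_h$-minor-free for $h=\max\{4,|V(J)|\}$. We fix an integer $q\ge2$ and put $\delta=D/q$. A quantity is called *bounded* if it has an upper bound depending only on $J$ and $q$.

### 3.1 Clusters and portals

Consider a partition of $V$ into *clusters* which induce connected subgraphs. Contracting them gives the *cluster graph* $\hat G$, a minor of $G$. Let $[v]$ denote the cluster of $v$. We use the shortcut partitions of Chang et al., whose construction runs in polynomial time.

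**Theorem 3** ([8, Theorem 1.2]) *There are a bounded integer $\ell$ and a partition into clusters of diameter at most $\delta$ with the following property. For all $u,v\in V$, the graph $\hat G$ has a path from $[u]$ to $[v]$ with at most $\ell$ edges, all of whose clusters meet one shortest $u$–$v$ path of $G$.*

We fix such a path for each pair and call it the *track* from $u$ to $v$. We also fix one node in each cluster as its *center*. If $a$ is the center of a cluster on the track from $u$ to $v$, then

$$c_{ua}+c_{av}\le c_{uv}+2\delta. \tag{4}$$

Let $K\subseteq V$ be a set of candidate hubs. A *portal system for $K$* gives each $i\in V$ a set $\Lambda(i)$ of centers such that

$$\forall\,i\in V,\ k\in K\ \ \exists\,a\in\Lambda(i)\cap\Lambda(k):\quad c_{ia}+c_{ak}\le c_{ik}+2\delta. \tag{5}$$

Its *incidence graph* is the bipartite graph between $V$ and a disjoint copy of the set of centers in which $i$ is adjacent to the members of $\Lambda(i)$. The *width* of the system is the treewidth of this graph. Note that (5) requires nothing for two nodes outside $K$.

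**Proposition 4** *Let $F$ be an induced subgraph of $\hat G$, and let $g:V\to V(F)$ be given. Suppose that for all $i\in V$ and $k\in K$, some subpath of the track from $i$ to $k$ joins $g(i)$ to $g(k)$ within $F$. Then one can compute in polynomial time a portal system for $K$ of width at most $\omega\,(\operatorname{tw}(F)+1)$, where $\omega$ is bounded.*

**PROOF.** Given a linear order of $V(F)$, let $W(B)$ be the set of all $A$ for which $F$ has a path from $B$ to $A$, with at most $\ell$ edges, whose smallest vertex is $A$. Since $F$ is $K_h$-minor-free, the polynomial-time construction of van den Heuvel et al. [20] gives an order with

$$|W(B)|\le\omega:=\binom{\ell+h-2}{h-2}(h-3)(2\ell+1)\qquad\forall\,B\in V(F).$$

Let $\Lambda(i)$ consist of the centers of the clusters in $W(g(i))$. The smallest cluster on the subpath from $g(i)$ to $g(k)$ belongs to both $W(g(i))$ and $W(g(k))$. So (4) implies (5).

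Identify clusters with their centers. In an optimal tree decomposition of $F$, replace each bag $Z$ by $\bigcup_{B\in Z}W(B)$. For each $A$, the set $\{B:A\in W(B)\}$ is connected in $F$, since it contains all vertices of the paths in the definition of $W$. Hence the new bags containing $A$ form a subtree. Finally, for every $i\in V$, attach a leaf bag $\{i\}\cup\Lambda(i)$ to a bag that originally contained $g(i)$. This is a tree decomposition of the incidence graph with the stated width. $\square$

### 3.2 Excluding a $\kappa$-apex graph

Eppstein [13] proved that graphs of bounded diameter which exclude an apex graph have bounded treewidth. We need a version with several roots. Related arguments that produce several apices over a grid appear in [28].

**Proposition 5** *Let $\kappa\ge1$, let $J$ be a $\kappa$-apex graph, and let $N\in\mathbb N$. There is a number $\tau=\tau(J,\kappa,N)$ with the following property. Let $\Gamma$ be a $J$-minor-free graph with distinct vertices $s_1,\dots,s_\kappa$, and let $X$ be a set of other vertices. Suppose that each $u\in X$ has paths to $s_1,\dots,s_\kappa$ which pairwise share only $u$ and have at most $N$ vertices in total. Then $\operatorname{tw}(\Gamma[X])\le\tau$.*

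**PROOF.** Let $J_\mu$ consist of the $\mu\times\mu$ grid and $\kappa$ further vertices, each adjacent to all grid vertices. Every planar graph is a minor of a grid. The further vertices can be made pairwise adjacent by contracting a spare grid vertex into each of them. So we can fix $\mu$ such that $J$ is a minor of $J_\mu$. Choose

$$b=N\mu^2+1,\qquad\theta=\kappa^{-N},\qquad\text{and an integer }M>(\mu^2+N\mu^4)\,\theta^{-\mu^2}.$$

By the grid theorem [27], there is a $\tau$ such that every graph of treewidth greater than $\tau$ has a $bM\times bM$ grid minor. Assume that $\Gamma[X]$ has such a minor. We construct a $J_\mu$ minor of $\Gamma$, which is a contradiction.

Divide the grid into $M\times M$ squares of side $b$. Let the *block* $B_{xy}$ be the union of the branch sets in square $(x,y)$. The blocks are disjoint and connected. Choose a vertex in each block and consider its $\kappa$ paths. The *$t$-th tail* of the block is the part of the path to $s_t$ after its last vertex in the block. This tail contains $s_t$, avoids the block and is adjacent to it. The tails of one block are pairwise disjoint.

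Color the vertices of $\Gamma$ independently and uniformly with $1,\dots,\kappa$. Call a block *good* if, for each $t$, its $t$-th tail has only color $t$. This has probability at least $\theta$. We fix a coloring with at least $\theta M^2$ good blocks, and let $\chi(x,y)$ be the indicator that $B_{xy}$ is good.

Now draw $x_1,\dots,x_\mu,y_1,\dots,y_\mu$ independently and uniformly from $\{1,\dots,M\}$, and *select* the blocks $B_{x_ey_f}$. Two applications of Jensen's inequality show that all selected blocks are good with probability

$$\mathbb E_{x_1,\dots,x_\mu}\Big[\Big(\mathbb E_y\prod_e\chi(x_e,y)\Big)^{\mu}\Big]\ \ge\ \Big(\mathbb E_y\big[(\mathbb E_x\chi(x,y))^{\mu}\big]\Big)^{\mu}\ \ge\ \theta^{\mu^2}.$$

The probability that two of the $x_e$ or two of the $y_f$ coincide is at most $\mu^2/M$. For $(e,f)\ne(e',f')$, at least one of $x_{e'},y_{f'}$ is independent of $(x_e,y_f)$. The tails of $B_{x_ey_f}$ meet at most $N$ rows and at most $N$ columns of blocks. So they meet $B_{x_{e'}y_{f'}}$ with probability at most $N/M$. By the choice of $M$, we can therefore select a $\mu\times\mu$ array of distinct good blocks whose tails avoid all selected blocks.

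Let $Y_t$ be the union of their $t$-th tails. It is connected through $s_t$ and adjacent to every selected block. The sets $Y_t$ are disjoint because they have different colors. Together they have fewer than $b$ vertices. Each selected row of blocks thus contains a grid row whose branch sets avoid all $Y_t$, and the same holds for columns. These rows and columns link consecutive selected blocks. The links are disjoint, because selected rows and columns of blocks cross only in selected blocks. The selected blocks, the links and $Y_1,\dots,Y_\kappa$ give a $J_\mu$ minor. $\square$

**Corollary 6** *If $J$ is an apex graph, then a portal system for $K=V$ of bounded width can be computed in polynomial time.*

**PROOF.** The graph $\hat G$ has diameter at most $\ell$. By Proposition 5 with $\kappa=1$, it has bounded treewidth. Apply Proposition 4 with $F=\hat G$ and $g(i)=[i]$. $\square$

### 3.3 Exposed clusters

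The following example shows why one more apex can be tolerated for $\alpha=1$.

**Example 7** *Join a new node to all nodes of a large unit grid by edges of length $\lambda$, so that $D=2\lambda$. As the only hub, the new node gives value $2\lambda$. For $\alpha=1$ this meets the lower bound $\alpha D$, and the grid is irrelevant. For $\alpha<1$, values below $2\lambda$ are possible, but they require covering the grid by small balls. With a second new node of the same kind, a hub of radius $\lambda$ forces value at least $3\lambda$ for $\alpha=1$, and the grid matters again.*

Thus, for $\alpha=1$, hubs hidden behind a single bottleneck should be unnecessary. A network may have many bottlenecks, and we have to know which side of each is the hidden one. It turns out that two nodes decide this for all bottlenecks at once.

Fix $s,s'\in V$ and put $S=\{[s],[s']\}$. Let $t\ge\ell$. A cluster $A$ *$t$-screens* a cluster $B\ne A$ if every path in $\hat G$ from $B$ to $S$ with at most $t$ edges contains $A$. The same then holds for every walk with at most $t$ edges. A cluster is *$t$-exposed* if no cluster $t$-screens it. The set $X_t$ of $t$-exposed clusters can be computed by breadth-first searches, and $S\subseteq X_t\subseteq X_{t+1}$.

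**Proposition 8** *Every cluster $B\notin X_t$ is $t$-screened by a cluster in $X_t$.*

**PROOF.** A cluster that $t$-screens another lies on every shortest path in $\hat G$ from the latter to $S$, since such paths have at most $\ell$ edges. It is therefore strictly closer to $S$. Among the clusters that $t$-screen $B$, let $A$ be closest to $S$. Suppose that $A'$ $t$-screens $A$. Every path from $B$ to $S$ with at most $t$ edges contains $A$, and its part after $A$ contains $A'$. So $A'$ $t$-screens $B$ and is closer to $S$ than $A$, a contradiction. $\square$

Let $K(s,s')$ be the set of centers of the clusters in $X_{2\ell}$.

**Theorem 9** *Let $\alpha=1$, $\beta\ge D$ and $s\in V$. There is a node $s'$ such that some $(\beta+8\delta)$-cover has at most $c^*(\beta)$ hubs, all of them in $K(s,s')$.*

**PROOF.** Take a $\beta$-cover with $c^*(\beta)$ hubs and a profile $R$ as in Proposition 1. Let $s'$ be an antipode of $s$. We claim that for every node $k$ there is an $a\in K(s,s')$ with

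$$R_k+c_{ka}\le R_a+4\delta. \tag{6}$$

Replacing each hub $k$ by such a node $a$, with radius $R_a+4\delta$, then preserves (2) and gives (1) with bound $\beta+8\delta$.

If $[k]\in X_{2\ell}$, let $a$ be the center of $[k]$. Then (6) follows from Proposition 2(a) and $c_{ka}\le\delta$.

Otherwise, let $A\in X_{2\ell}$ be a cluster that $2\ell$-screens $[k]$. Let $a$ be its center and $w$ an antipode of $a$. The tracks from $k$ to $w$ and from $w$ to $s$ form a walk from $[k]$ to $S$ with at most $2\ell$ edges. So one of them contains $A$.

If $A$ is on the track from $k$ to $w$, then (4) and Proposition 2(b) give $R_k+c_{ka}\le R_a+2\delta$.

If $A$ is on the track from $w$ to $s$, the same argument gives

$$R_s+c_{sa}\le R_a+2\delta. \tag{7}$$

Since $A$ screens $[k]$, it is also on the track from $k$ to $s'$. We use in turn (3), (4), the choice of $s'$, the triangle inequality and (7):

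$$\begin{aligned}
R_k+c_{ka}&\le\beta-R_{s'}-c_{ks'}+c_{ka}\\
&\le\beta-R_{s'}-c_{as'}+2\delta\\
&=R_s+c_{ss'}-c_{as'}+2\delta\\
&\le R_s+c_{sa}+2\delta\\
&\le R_a+4\delta.\qquad\square
\end{aligned}$$

**Theorem 10** *If $J$ is a 2-apex graph, then for all $s,s'\in V$ a portal system for $K(s,s')$ of bounded width can be computed in polynomial time.*

**PROOF.** Let $F=\hat G[X_{4\ell}]$. Put $g(i)=[i]$ if $[i]\in X_{3\ell}$. Otherwise let $g(i)$ be a cluster in $X_{3\ell}$ that $3\ell$-screens $[i]$. We show that

1. $F$ and $g$ satisfy the hypothesis of Proposition 4, and
2. $F$ has bounded treewidth.

For step 1, let $i\in V$ and $k\in K(s,s')$, so that $g(k)=[k]\in X_{2\ell}$. Suppose that the track from $i$ to $k$ misses $g(i)$. Then $g(i)$ $3\ell$-screens $[i]$ and differs from $[k]$. Since $[k]$ is $2\ell$-exposed, some path from $[k]$ to $S$ with at most $2\ell$ edges avoids $g(i)$. Appending it to the track gives a walk from $[i]$ to $S$ with at most $3\ell$ edges that avoids $g(i)$, a contradiction.

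So the track has a subpath from $g(i)$ to $g(k)$. Let $B$ lie on this subpath, and let $A\ne B$ be any cluster. Of the two parts leading from $B$ to the ends of the subpath, at least one avoids $A$. Its end is $3\ell$-exposed and differs from $A$, so we can continue to $S$ along at most $3\ell$ further edges while avoiding $A$. Hence $A$ does not $4\ell$-screen $B$. This shows $B\in X_{4\ell}$.

For step 2, note that if $|S|=1$, then the only member of $S$ screens all other clusters and $F$ is a single vertex. Let $|S|=2$ and $B\in X_{4\ell}\setminus S$. Take a path $P$ from $B$ to $S$ with at most $\ell$ edges. For each $A\ne B$ on $P$, add a path from $B$ to $S$ with at most $4\ell$ edges that avoids $A$. The union has at most $N=(\ell+1)(4\ell+1)$ vertices, and no vertex other than $B$ meets all its $B$–$S$ paths. By Menger's theorem, it contains two paths from $B$ to $S$ that share only $B$. They end at the two members of $S$. Proposition 5 with $\Gamma=\hat G$, $\kappa=2$ and $X=X_{4\ell}\setminus S$ gives $\operatorname{tw}(F)\le\tau(J,2,N)+2$. $\square$

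## 4 Approximation schemes and their limits

We put

$$\kappa(\alpha)=\begin{cases}0&\text{if }\alpha=0,\\1&\text{if }0<\alpha<1,\\2&\text{if }\alpha=1.\end{cases}$$

### 4.1 Covering algorithm

We use the following form of Courcelle's theorem, due to Arnborg, Lagergren and Seese [2], with tree decompositions supplied by [4]. Given a labeled graph and a monadic second-order formula with free set variables, one can find sets of minimum total size satisfying the formula, or decide that none exist. The time is linear, with a factor depending only on the formula and the treewidth.

**Proposition 11** *Given a portal system for $K$ of bounded width and a number $\beta'$, one can compute a $(\beta'+12\delta)$-cover or report failure, in time polynomial up to a bounded factor. If there is a $\beta'$-cover with hub set $\mathcal H\subseteq K$, the procedure returns a cover with at most $|\mathcal H|$ hubs.*

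**PROOF.** Label the edge $ia$ of the incidence graph by $\lceil c_{ia}/\delta\rceil\in\{0,\dots,q\}$, and mark the sets $V$ and $K$. For $i\in V$ and $k\in K$ define

$$\tilde c_{ik}=\delta\min_{a\in\Lambda(i)\cap\Lambda(k)}\big(\lceil c_{ia}/\delta\rceil+\lceil c_{ka}/\delta\rceil\big).$$

This number belongs to $T=\{0,\delta,\dots,2q\delta\}$, and (5) gives $c_{ik}\le\tilde c_{ik}\le c_{ik}+4\delta$.

Consider the *rounded problem*: find the fewest hubs in $K$, with radii in $T$, that satisfy (1) and (2) for the costs $\tilde c$ and the bound $\beta'+12\delta$. Since $\tilde c\ge c$, each solution is a $(\beta'+12\delta)$-cover. Conversely, take a $\beta'$-cover with hubs in $K$, and replace each $\rho_k$ by the largest element of $T$ not exceeding $\rho_k+4\delta$. Then (2) holds for $\tilde c$, and the left side of (1) grows by at most $12\delta$. This gives a solution with the same hubs.

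To solve the rounded problem, represent the hubs of radius $x\delta$ by a set variable $\mathcal H_x$, $0\le x\le2q$. These sets must be disjoint subsets of $K$. The statement $\tilde c_{ik}\le x\delta$ says that $i$ and $k$ have a common neighbor with label sum at most $x$, so it is first-order expressible. This expresses (2). For $k\in\mathcal H_x$ and $m\in\mathcal H_y$, condition (1) is equivalent to $\tilde c_{km}\le e_{xy}\delta$ for a precomputed integer $e_{xy}\in\{-1,\dots,2q\}$. The resulting formula has bounded length, and the cited theorem applies. $\square$

**Algorithm COVER**

*Input:* A network $G$ excluding a fixed $\kappa(\alpha)$-apex graph $J$, where $\alpha>0$, a bound $\beta\ge\alpha D$, and $\varepsilon\in(0,1)$.

*Output:* A hub network with at most $c^*(\beta)$ hubs and value at most $(1+\varepsilon)\beta$.

*Steps:*

(1) Put $q=\lceil20/(\alpha\varepsilon)\rceil$ and compute the clusters of Theorem 3.

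(2) If $\alpha<1$, compute the portal system of Corollary 6. If $\alpha=1$, fix any node $s$ and compute the portal system of Theorem 10 for every $s'\in V$.

(3) Apply Proposition 11 with $\beta'=\beta+8\delta$ to each portal system.

(4) Among the covers found, take one with the fewest hubs and allocate the spokes according to (2) of Section 2.1.

**Theorem 12** *Algorithm COVER is correct. Its running time is $f(J,\alpha,\varepsilon)$ times a polynomial in the input size whose degree does not depend on $\varepsilon$.*

**PROOF.** One of the candidate sets in Step (2) contains the hubs of a $(\beta+8\delta)$-cover with at most $c^*(\beta)$ hubs. For $\alpha<1$ this holds because $K=V$, and for $\alpha=1$ it is Theorem 9. By Proposition 11, the output has at most $c^*(\beta)$ hubs. Its value is at most $\beta+20\delta\le\beta+\varepsilon\alpha D\le(1+\varepsilon)\beta$. At most $n$ portal systems are treated, each of bounded width. $\square$

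### 4.2 Classification for USApHCP

Let $\alpha>0$. Let $Q$ be a connected graph with $\nu\ge2$ vertices and domination number $\gamma$. Either color class of a spanning tree is dominating, so $\gamma\le\nu/2$. Put $\lambda=3$ if $\alpha=1$, and $\lambda=\lceil3/(1-\alpha)\rceil$ otherwise. The network $G(Q)$ consists of three disjoint copies of $Q$ with unit edge lengths, and $\kappa(\alpha)$ new nodes. Each new node is joined to all nodes of the copies by edges of length $\lambda$. The new nodes are not adjacent to each other.

**Proposition 13** *In $G(Q)$ we have $c^*(\beta)=3\gamma+\kappa(\alpha)$ whenever $2+2\alpha\lambda\le\beta<3+2\alpha\lambda$.*

**PROOF.** The diameter is $2\lambda$. Choose the new nodes as hubs, together with a minimum dominating set in each copy. All radii can be kept at most 1, so the value is at most $2+2\alpha\lambda$.

Conversely, consider a hub network of value less than $3+2\alpha\lambda$. Suppose that some hub $k$ has $r_k\ge\lambda$. For $\alpha<1$, the value is then at least $2\lambda\ge3+2\alpha\lambda$. For $\alpha=1$, there is a node $v$ with $c_{kv}=2\lambda$, namely the other new node or a node of another copy. If $m$ is the hub of $v$, the value is at least $r_k+c_{km}+c_{mv}\ge3\lambda=3+2\lambda$. Both cases are impossible.

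So all radii are less than $\lambda$. Hence the new nodes are hubs, and every other node is allocated within its own copy. Suppose that the copies contain fewer than $3\gamma$ hubs. One copy then has fewer than $\gamma$ hubs, and one of these has radius at least 2. The other two copies have $2\nu\ge4\gamma$ nodes. They therefore contain a spoke, and thus a hub of radius at least 1. These two hubs are at distance $2\lambda$, so the value is at least $3+2\alpha\lambda$, a contradiction. $\square$

**Theorem 14** *Fix $\alpha\in[0,1]$ and a minor-closed class $\mathcal G$. Consider networks whose graph belongs to $\mathcal G$, with $p$ as part of the input.*

*(a) If some $\kappa(\alpha)$-apex graph is not in $\mathcal G$, then USApHCP has an EPTAS.*

*(b) Otherwise, there is an $\varepsilon_0=\varepsilon_0(\alpha)>0$ such that approximating USApHCP within $1+\varepsilon_0$ is NP-hard.*

**PROOF.** First let $\alpha>0$. For (a), we run the binary search of Hamacher and Meyer [19], with Algorithm COVER in place of their integer program. Start with $L=\alpha D$, $U=2D$ and any single-hub network as incumbent. Call COVER with $\beta=(L+U)/2$. If it returns at most $p$ hubs, make its output the incumbent and set $U=\beta$. Otherwise $c^*(\beta)>p$, and we set $L=\beta$.

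Throughout, $L\le z^*(p)$, and the incumbent has value at most $(1+\varepsilon)U$. After $\lceil\log_2(2/(\alpha\varepsilon))\rceil$ calls we have $U-L\le\varepsilon\alpha D\le\varepsilon z^*(p)$. The incumbent then has value at most $(1+\varepsilon)^2z^*(p)$. Rescaling $\varepsilon$ proves (a).

For (b), computing $\gamma$ is NP-hard for connected planar graphs $Q$ [18]. For such $Q$, the graph of $G(Q)$ is $\kappa(\alpha)$-apex and hence belongs to $\mathcal G$. Let $1\le d\le\nu$. By Proposition 13, the optimum $z^*(3d+\kappa(\alpha))$ is at most $2+2\alpha\lambda$ if $\gamma\le d$, and at least $3+2\alpha\lambda$ otherwise. Any $\varepsilon_0<1/(2+2\alpha\lambda)$ will do.

For $\alpha=0$, the value is twice the largest radius, and the result is known. A class excluding a planar graph has bounded treewidth [27], where the $p$-center problem with edge lengths has an EPTAS [23]. In planar networks, ratios below 2 are NP-hard to achieve [25]. $\square$

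For $\alpha>0$, the binary search also shows that the guarantee of Theorem 12 cannot be obtained in any further minor-closed class, unless P = NP. The statement about $K_h$-minor-free networks in Section 1 holds because $K_{4+\kappa}$ is $\kappa$-apex, while no $\kappa$-apex graph has a $K_{5+\kappa}$ minor.

### 4.3 Prescribed hubs and additional hubs

The obstacle in Theorem 14(b) is the exact number of hubs. We now show that the pairwise constraints (1) are no obstacle in any proper minor-closed class. Up to a small error, they can be replaced by a polynomial list of radius vectors. Each vector on the list defines an ordinary covering problem.

Let $J$ be arbitrary, with $q$ and $\delta$ as in Section 3. We use the coresets of Bourneuf and Pilipczuk [5, Theorem 1.5, with $k=2$]. They give a bounded number $b$ such that every nonempty $Z\subseteq V$ has a subset $Z'$ with $|Z'|\le b$ and

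$$\max_{v\in Z}c_{uv}\le(1+1/q)\max_{v\in Z'}c_{uv}\le\max_{v\in Z'}c_{uv}+\delta\qquad\forall\,u\in V. \tag{8}$$

**Proposition 15** *Let $G$ be $J$-minor-free and $\alpha D\le\beta\le3D$. For fixed $J$ and $q$, one can compute in polynomial time a set $\mathcal R\subseteq\mathbb R_{\ge0}^V$ such that*

*(a) every $\rho\in\mathcal R$ satisfies $\rho_u+\rho_v+\alpha c_{uv}\le\beta+4\delta$ for all $u,v\in V$, and*

*(b) for every $\beta$-profile $R$ there is a $\rho\in\mathcal R$ with $\rho\ge R$.*

**PROOF.** Enumerate all tuples $(Z'_0,\dots,Z'_{2q})$ of node sets of size at most $b$, not all empty. For each tuple define

$$\rho_u=\beta-\max\{x\delta+\alpha c_{uv}:\ 0\le x\le2q,\ v\in Z'_x\}.$$

Let $\mathcal R$ consist of those vectors that are nonnegative and satisfy (a).

Given a profile $R$, put $Z_x=\{v:\lfloor R_v/\delta\rfloor=x\}$. These sets partition $V$ for $0\le x\le 2q$, because $R_v\le\beta/2$. Choose $Z'_x\subseteq Z_x$ by (8). Each term in the maximum is at most $R_v+\alpha c_{uv}\le\beta-R_u$, so $\rho_u\ge R_u$. If an antipode $w$ of $u$ lies in $Z_x$, then some $v\in Z'_x$ has

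$$x\delta+\alpha c_{uv}\ge R_w+\alpha c_{uw}-2\delta=\beta-R_u-2\delta.$$

Hence $R_u\le\rho_u\le R_u+2\delta$ for all $u$, and $\rho\in\mathcal R$. $\square$

The ordinary covering problems can be treated by local search. The next proof uses the method of Mustafa and Ray [24], with Voronoi cells contracted as in [11]. See also [15] for equal radii.

**Proposition 16** *Let $G$ be $J$-minor-free and $\rho\in\mathbb Q_{\ge0}^V$. There is a PTAS for covering $V$ with the fewest balls $\{i:c_{ik}\le\rho_k\}$, $k\in V$.*

**PROOF.** Let $0<\eta<1/2$. Recursive use of separators [1, 17] gives a number $d=d(h,\eta)$ with the following property. Every $K_h$-minor-free graph on $N$ vertices is a union of subgraphs, called *regions*, with at most $d$ vertices each and at most $(1+\eta)N$ vertices in total, counted with multiplicity.

Start with all balls. As long as possible, replace at most $d$ balls by fewer balls while keeping a cover. This takes polynomial time. Let $X$ be the result and $Y$ an optimal cover, regarded as disjoint lists.

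Fix $M>\max_k\rho_k$. For each ball in $X$ or $Y$, attach a new leaf to its center $k$ by an edge of length $M-\rho_k$. A node lies in a ball exactly if it is within distance $M$ of the corresponding leaf. Assign each vertex of the enlarged graph to its nearest new leaf, breaking ties by a fixed order. The resulting cells are connected. Contracting them gives a $K_h$-minor-free graph on $X\cup Y$.

Let $i\in V$. Consider a shortest path from $i$ to a leaf within distance $M$ that belongs to the opposite list from the cell of $i$. By the triangle inequality, every cell met by this path has its leaf within distance $M$ of $i$. So the contracted graph has an edge between a ball of $X$ and a ball of $Y$ that both contain $i$.

Divide the contracted graph into regions. Let $Y_t$ be the set of balls of $Y$ in region $t$, and let $X_t$ be the set of balls of $X$ that lie only in region $t$. By the previous paragraph, replacing $X_t$ by $Y_t$ keeps a cover. Hence $|X_t|\le|Y_t|$. Summing over the regions gives $|X|-\eta N\le|Y|+\eta N$, where $N=|X|+|Y|$. Therefore $|X|\le\frac{1+2\eta}{1-2\eta}|Y|$. $\square$

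**Theorem 17** *Fix $0<\alpha\le1$ and a minor-closed class $\mathcal G$ that excludes some graph. For networks from $\mathcal G$ the following hold.*

*(a) The allocation problem has a PTAS.*

*(b) For every fixed $\varepsilon>0$ and any given $\beta\ge\alpha D$, one can compute in polynomial time a hub network with at most $(1+\varepsilon)c^*(\beta)$ hubs and value at most $(1+\varepsilon)\beta$.*

*Unless P = NP, both statements fail for the class of all graphs.*

**PROOF.** Let $\varepsilon<1$ and $q=\lceil4/(\alpha\varepsilon)\rceil$, so that $4\delta\le\varepsilon\alpha D$.

For (a), the optimum lies in $[\alpha D,3D]$. Given $\beta$ in this interval, test whether the prescribed hubs satisfy (2) for some $\rho\in\mathcal R$. By Propositions 1 and 15, the test succeeds whenever value $\beta$ is attainable. Each success gives an allocation of value at most $(1+\varepsilon)\beta$. Binary search as in Theorem 14 completes the scheme.

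For (b), one hub suffices if $\beta\ge2D$. Otherwise apply Proposition 16 to every $\rho\in\mathcal R$ and keep the smallest cover. Each result is a $(\beta+4\delta)$-cover. By Propositions 1 and 15, one of these covering problems has optimum at most $c^*(\beta)$.

In the class of all graphs, (b) and Proposition 13 would approximate the domination number within any ratio greater than 1. This is NP-hard [26].

To see that (a) fails, take a 3-SAT formula with three distinct variables in each clause. Create a spoke for each clause and a hub for each occurrence of a literal. Join each clause to its three occurrences by edges of length 1. Join occurrences in different clauses by an edge of length 2, unless they are complementary. Two distinct hubs are then at distance 4 if they are complementary, and at distance 2 otherwise.

If the formula is satisfiable, allocate each clause to one of its true occurrences. The value is at most $\max\{2+2\alpha,\,1+4\alpha\}<2+4\alpha$. If it is unsatisfiable, every allocation either sends some clause over distance at least 3 or uses two complementary occurrences. The value is then at least $2+4\alpha$. This gap depends only on $\alpha$. $\square$

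## 5 Conclusion and Outlook

We have determined, assuming P ≠ NP, the minor-closed classes in which USApHCP has an approximation scheme. The boundary is given by planar, apex or 2-apex graphs, according as $\alpha=0$, $0<\alpha<1$ or $\alpha=1$. For $\alpha>0$, binary search over approximately solved hub covering problems yields an efficient scheme in every class where a scheme is possible. Prescribing the hubs, or allowing slightly more of them, extends polynomial-time approximability to all proper minor-closed classes.

The dependence of our running times on $\alpha\varepsilon$ is far too large for direct use. A dynamic program designed for planar networks may reduce it considerably. It also remains open whether the schemes of Theorem 17 can be made efficient, and which ratio is best possible in apex networks for $0<\alpha<1$ and in 2-apex networks for $\alpha=1$. In the latter case, Proposition 13 gives the lower bound $9/8$.
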